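\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Justify}{\textbf{Justify}}
\newcommand{\Round}{\textbf{Round}}
\newcommand{\jl}{\mathit{jl}}
\newcommand{\pr}{\mathit{Pr}}
\newcommand{\djn}{\mathit{dj}}
\newcommand{\opp}{{\bar\alpha}}

\title{Ordering Justify Steps in Parity Games: Exponential Lower Bounds and the Price of Lookahead and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Parity games can be solved by repeating one operation, \Justify, due to Lapauw, Bruynooghe and Denecker. Basic versions of fixpoint iteration, Zielonka's algorithm and priority promotion differ only in how they select its steps. This paper bounds what selection can achieve. On a family of games with $n$ nodes, every ordering of the nodes, even one that knows the solution, takes $2^{\Omega(n)}$ steps if ties between moves of equal justification level are broken by list order or by lot. We then consider rules that see only the moves that win under the current hypothesis. They need $2^{\Omega(n/h)}$ steps if they ignore node names, look $h$ steps ahead and mark $h$ nodes. They need $2^{\Omega(n/(s+\sqrt{n\log n}))}$ steps if they use names, do not look ahead and keep $s$ bits. For randomized rules the bounds hold with probability at least $1/2$. The last two bounds are optimal up to logarithmic factors in the exponent, the last one for $s\ge\sqrt{n\log n}$.
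\end{abstract}

\section{Introduction}

In a parity game two players, Even (0) and Odd (1), move a token forever along the edges of a finite directed graph. The owner of the current node makes the move. Every node carries a priority, and the parity of the largest priority that keeps recurring names the winner. Model checking for the $\mu$-calculus and reactive synthesis both reduce to finding this winner.

The problem can be solved in quasi-polynomial time~\cite{calude,parys} and, by a recent method of OpenAI, in polynomial time of high degree (see~\cite{fearnley,comin}). The solvers in practical use descend from exponential algorithms such as Zielonka's~\cite{zielonka} and priority promotion~\cite{pp}. Lapauw, Bruynooghe and Denecker~\cite{lbd} showed that basic versions of these two, and of nested fixpoint iteration, are instances of one nondeterministic algorithm: apply their operation \Justify{} until no step is left. They asked what role justifications can play in the quasi-polynomial algorithm of Parys, and whether the growth of their size measure is a good guide to the next step. Both questions lead to a more general one: can a better selection of steps make these solvers fast in the worst case?

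A lower bound must restrict the selection rule in some way, because a rule that first solves the game by other means can finish in $n$ steps (Lemma~\ref{lem:replay}). We treat three classes of rules. All may be randomized, in which case the bounds hold with probability at least $1/2$, and none is limited in computing time.
\begin{itemize}
\item \emph{Order.} The rule may know the whole game and select nodes and justification levels as it likes. If it breaks ties between moves of equal level by list order or by lot, it takes $2^{\Omega(n)}$ steps (Theorem~\ref{thm:order}).
\item \emph{Lookahead.} The rule also selects the moves, but it sees only moves that win under the current hypothesis, and it ignores node names. If it can try all sequences of $h\ge1$ steps and mark $h$ nodes, it takes $2^{\Omega(n/h)}$ steps (Theorem~\ref{thm:horizon}). Some rule of this kind takes at most $6n(3h)^{n/h}$ steps (Theorem~\ref{thm:upper}).
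\item \emph{Memory.} The rule sees the same moves, now with names but without lookahead, and keeps $s$ bits besides the justification. It takes $2^{\Omega(n/(s+\sqrt{n\log n}))}$ steps (Theorem~\ref{thm:memory}). For $\sqrt{n\log n}\le s\le n$ the exponent is optimal up to a factor $O(\log^2 n)$ (Theorem~\ref{thm:upper}).
\end{itemize}
In the last two classes, quasi-polynomially many steps are therefore possible exactly when $h$, respectively $s$, is at least $n/(\log n)^{O(1)}$. All results concern \Justify{} as defined in~\cite{lbd}, which resets only the nodes that depend on a changed hypothesis.

Section~\ref{sec:rules} recalls justifications and defines the classes of rules. In Section~\ref{sec:counter} we build a binary counter from subgames called locks; it develops the distractions and interleaved counters of van Dijk~\cite{twocounters}. Section~\ref{sec:lower} supplies two kinds of locks and derives the lower bounds. Section~\ref{sec:upper} gives the nearly matching rules and discusses earlier work, and Section~\ref{sec:conclusion} concludes.

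\section{Justifications and selection rules}\label{sec:rules}

A parity game is a tuple $(V,E,O,\pr)$ with owners $O:V\to\{0,1\}$ and priorities $\pr:V\to\mathbb N$, in which every node has a successor. We write $\opp$ for the opponent of player $\alpha$. The \emph{default} of a node $v$ is the player $\pr(v)\bmod 2$. Logarithms have base 2.

\subsection{The operation Justify}

The notions in this subsection are from~\cite{lbd}. A \emph{hypothesis} is a function $H:V\to\{0,1\}$. A \emph{direct justification} $\djn$ for $\alpha$ at $v$ consists of one edge leaving $v$ if $\alpha$ owns $v$, and of all edges leaving $v$ otherwise. It \emph{wins} $v$ for $\alpha$ if all its targets have hypothesis $\alpha$.

A \emph{justification} is a triple $J=(V,D,H)$ with $D\subseteq E$. A node $v$ with outgoing edges in $D$ is \emph{justified}, for the player $H(v)$, and \emph{points to} their targets. It \emph{reaches} $w$ if $D$ has a possibly empty path from $v$ to $w$. The \emph{level} $\jl(v)$ is the least priority of an unjustified node that $v$ reaches, or $+\infty$ if there is none. The level of a direct justification is the least level of its targets.

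\begin{definition}[Safe justification]
$J$ is \emph{safe} if (i) the edges of every justified node $v$ form a direct justification that wins $v$ for $H(v)$, and every infinite path in $D$ is won by the hypothesis of its nodes; (ii) every unjustified node has its default as hypothesis; and (iii) $\jl(v)\ge\pr(v)$ for all $v$.
\end{definition}

\begin{definition}[\Justify]
Let $J$ be safe and let $\djn$ win $v$ for $\alpha$. The \emph{step} $\Justify(J,v,\djn)$ is \emph{executable} if $\jl(\djn)\ge\jl(v)$, with strict inequality when $v$ is justified. If $H(v)=\alpha$, the step replaces the edges of $v$ by $\djn$. Otherwise it \emph{flips} $v$: all other nodes that reach $v$ are \emph{reset}, that is, they lose their edges and return to their default, and $v$ receives $\djn$ and the hypothesis $\alpha$.
\end{definition}

Only an unjustified node can flip, since no node is won for both players under one hypothesis. A \emph{run} is a maximal sequence of executable steps from the justification without edges; \emph{time} $t$ refers to the justification after $t$ steps. We use the following results of \cite[Lemmas 1 and 2, Theorem 2]{lbd}. Steps preserve safety. Every unjustified node of least priority has an executable step. Every run is finite, and at its end all nodes are justified and $H$ gives the winners of the game.

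Two consequences of the definitions are used throughout, mostly without mention.
\begin{description}
\item[(F1)] If $v$ reaches $w$, then $H(v)=H(w)$ and $\jl(v)\le\jl(w)$. If moreover $\pr(w)<\jl(v)$, in particular if $\pr(w)<\pr(v)$, then $w$ is justified.
\item[(F2)] A step does not lower the level of a node that it does not reset.
\end{description}

\subsection{Three classes of rules}

A \emph{rule} selects the next executable step, possibly at random. Rules of the first class have free access to the game and to the history of the run.

\begin{definition}[Impartial and list-ordered rules]
Two executable steps are \emph{tied} if they are at the same node and their direct justifications have the same level. A rule is \emph{impartial} if, given the steps so far, tied steps are equally likely. It is \emph{list-ordered} if among tied steps it only ever takes the one whose edge comes first in the successor list given with the game.
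\end{definition}

The three algorithms in~\cite{lbd} prescribe at most a node, a player and a lower bound on the level of $\djn$. They belong to this class once ties are broken by list or by lot. So does any other algorithm written in this style, whatever its recursion, precision parameters or tables.

The other two classes may break ties as they like, but have less information.

\begin{definition}[Picture and view]
The \emph{picture} of $J$ consists of the nodes with their owners and priorities, $J$ itself, and all direct justifications that win a node under $H$. The \emph{$h$-view} of $J$ consists of all sequences of at most $h$ executable steps from $J$, each with the picture that it leads to.
\end{definition}

The picture determines the levels, the executable steps and the justifications that they produce.

\begin{definition}[Horizon and memory]
A rule of \emph{horizon $h$} has an internal state of unlimited size and $h$ marks that it can place on nodes. Before each step the nodes receive fresh, uniformly random names, and the rule is shown the $h$-view and its marks under these names. It then updates its state, moves its marks and selects a step.

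A rule with \emph{memory $s$} is shown the picture under the true names, and keeps $s$ bits from one step to the next.
\end{definition}

For example, taking a uniformly random executable step has horizon 0. So does taking a step that most increases the justification size of~\cite{lbd}, with ties broken by lot. Maximizing this size over $h$ steps has horizon $h$. The marks play the role of the pebbles of Cook and Rackoff~\cite{cook}.

\section{A counter built from locks}\label{sec:counter}

A justified node can change its edges only to obtain a strictly higher level. A node that has selected a losing successor may thus have to wait until the opponent flips that successor. A lock is a subgame that demands several such selections. We arrange $2k$ locks so that a wrong selection can be undone only after the lower locks have been opened, and so that progress in the higher locks resets the lower ones. In this section we do not look inside the locks.

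\subsection{The construction}

Player $\alpha$ \emph{steers} $v$ to a set $T$ \emph{within} a set $U$ if $\alpha$ has a strategy from $v$ under which every play stays in $U$ until it visits $T$, and is won by $\alpha$ if it never does.

\begin{lemma}\label{lem:steer}
Let $J$ be safe and let $\alpha$ steer $v$ to $T$ within $U$. If $H(v)=\opp$ and $\jl(v)$ exceeds all priorities in $U$, then $v$ reaches a node of $T$.
\end{lemma}
\begin{proof}
We build a play from $v$ along $D$. Until $T$ is visited, the current node lies in $U$, so it is justified for $\opp$. If $\alpha$ owns it, all its edges are in $D$ and we follow the strategy. Otherwise we follow its edge in $D$. If $T$ is never visited, we obtain an infinite path in $D$ won by $\alpha$, contrary to safety. \qed
\end{proof}

\begin{definition}[Lock]
A \emph{lock} for $\alpha$ is a set $L$ of nodes whose edges end in $L$ or in one of two other nodes, the \emph{support} $e$ and the \emph{decoy} $z$. It has a unique node of highest priority, the \emph{output}, with default $\opp$. Moreover:
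\begin{description}
\item[(L1)] $\alpha$ steers the output to $\{e\}$ within $L$;
\item[(L2)] each player steers each node of $L$ to $\{e,z\}$ within $L$.
\end{description}
\end{definition}

\begin{definition}[Counter]
A \emph{counter} with $k$ digits has disjoint locks $B_1,A_1,\dots,B_k,A_k$. Their priorities are at least 2, and those of each lock exceed those of the locks before it. \emph{Digit} $i$ consists of a lock $B_i$ for Even, with output $b_i$, support $e^0_i$ and decoy $z^0_i$, and a lock $A_i$ for Odd, with output $a_i$, support $e^1_i$ and decoy $z^1_i$.

There are $7k+2$ \emph{auxiliary} nodes. The nodes $e^0_k$ and $e^1_k$ have only a self-loop, and priorities 0 and 1. The others have priority 0 and are as follows, for $1\le i\le k$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{node}&\text{owner}&\text{successors}\\\hline
e^0_{i-1}&\text{Even}&g_i,\ g'_i\\
g_i&\text{Odd}&e^0_{i-1},\ e^0_i,\ a_i\\
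g'_i&\text{Odd}&e^0_{i-1},\ e^0_i,\ b_i\\
e^1_{i-1}&\text{Even}&e^1_i,\ f_i\\
f_i&\text{Odd}&a_i,\ b_i\\
z^0_i&\text{Even}&a_{i-1},\ z^0_{i-1}\quad(\text{only }e^1_0\text{ if }i=1)\\
z^1_i&\text{Odd}&b_i,\ z^1_{i-1},\ \text{all of }A_{i-1}\cup B_{i-1}\quad(\text{only }b_1\text{ if }i=1)
\end{array}
\]
\end{definition}

\begin{example}
Digit $i$ reads 0 when $a_i$ and $b_i$ have their defaults, $H(a_i)=0$ and $H(b_i)=1$. It reads 1 when both have flipped. The intended run is as follows. Once all lower digits read 1, Odd can justify $z^0_i$. This exposes the wrong selections in $B_i$, and $b_i$ flips. Now Even wins $f_i$ and with it all lower locks, so Even can justify $z^1_i$. This exposes the wrong selections in $A_i$, and $a_i$ flips. The cycle through $g_i$ has kept Even's lower nodes dependent on $a_i$. Hence all lower locks are reset, and the lower digits count again.
\end{example}

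Call an index $0\le i\le k$ \emph{live} if $H(a_j)\ne H(b_j)$ for all $j>i$.

\begin{lemma}\label{lem:static}
Every safe justification of a counter has the following properties.
\begin{enumerate}
\item[(a)] Let $v$ be an output, or a node $e^\alpha_i$ of level at least 2, or a node $z^1_i$ of level above $\pr(b_i)$. Every unjustified node that $v$ reaches is an output. In the second case it belongs to a digit above $i$.
\item[(b)] If $i$ is live and $\jl(e^\alpha_i)\ge2$, then $H(e^\alpha_i)=\alpha$.
\item[(c)] If $i$ is live and $a_i$ is justified, then $H(a_i)=1$. If $i-1$ is live and $\jl(z^0_i)$ is at least the lowest priority in $B_i$, then $z^0_i,a_1,\dots,a_{i-1}$ have hypothesis~1.
\item[(d)] Let $i$ be live and $\jl(z^1_i)>\pr(b_i)$. If $H(z^1_i)=1$, then $z^1_i$ reaches $a_i$. If $H(z^1_i)=0$, then $H(b_i)=0$, and every node in a lock of a digit below $i$ reaches $a_i$ or $e^0_{i-1}$.
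\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a path in $D$ from $v$ to an unjustified node $x$. As $\pr(x)\ge\jl(v)\ge2$, the node $x$ lies in a lock. Let $L$ be the highest lock that the path meets and $j$ its digit; in the third case $j\ge i$. An edge that enters $L$ elsewhere than at its output starts in $z^1_{j+1}$, and a path from $v$ can get there only through some $A_l$ with $l>j$. So the path contains the output of $L$. Then $\pr(x)$ is at least the priority of this output, and $x$ is this output. In the second case the path leaves the auxiliary nodes at an output of a digit above $i$, so $j>i$.

(b) This is clear for $i=k$. Assume it for $i$, and let $i-1$ be live. All auxiliary nodes reached from a node of level at least 2 are justified. If $H(e^1_{i-1})=0$, this node cannot point to $e^1_i$. It therefore points to $f_i$, and $H(a_i)=H(b_i)=0$. If $H(e^0_{i-1})=1$, this node points to both $g_i$ and $g'_i$. Neither of them points to $e^0_i$, and neither points back, as Even wins such a cycle. So $H(a_i)=H(b_i)=1$. Both outcomes contradict liveness.

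(c) Let Odd use (L1) from each $a_j$ and move from $f_j$ to $a_j$. This steers the nodes $a_j$ and $e^1_j$ with $j\le i$, and the nodes $z^0_j$ with $j\le i+1$, to $\{e^1_i\}$ within $A_1,\dots,A_i$ and the auxiliary nodes. A justified output has a level above its own priority, which no other node shares. So Lemma~\ref{lem:steer} and (b) give $H(a_i)=1$ in the first claim. With $i-1$ in place of $i$ they give $H(z^0_i)=1$ in the second. Since Even owns the nodes $z^0_j$, the node $z^0_i$ then reaches $a_1,\dots,a_{i-1}$.

(d) Let Even use (L1) when the play enters a lock $B_j$ at $b_j$, and (L2) at any other entry to a lock. Let Even move along
\[
z^0_j\to\dots\to z^0_1\to e^1_0\to\dots\to e^1_{i-1}\to f_i
\]
and from $e^0_{j-1}$ to $g'_j$. A play from $z^1_i$ first descends along the nodes $z^1_j$, possibly through locks $A_j$. It may then join the displayed path. Unless it moves from $f_i$ to $a_i$, it finally climbs along the nodes $e^0_j$, possibly through locks $B_j$. If it visits neither $a_i$ nor $e^0_i$, it ends up in one lock or in a cycle $e^0_{j-1}g'_j$, and Even wins it. So Even steers $z^1_i$ to $\{a_i,e^0_i\}$ within the nodes of priority at most $\pr(b_i)$. Lemma~\ref{lem:steer} and (b) give the first claim.

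Now let $H(z^1_i)=0$. Since Odd owns the nodes $z^1_j$, the node $z^1_i$ reaches $b_i$ and every node $v$ in a lock of a digit $j<i$. Odd steers $v$ to $\{e^0_{i-1},e^1_{i-1}\}$ within the auxiliary nodes and the locks below $B_i$, as follows. Use (L2) to leave the lock. From $z^1_j$ move to $b_j$ and use (L2) again. From $z^0_j$ or $e^1_j$ continue as in (c), and from $g_l$ or $g'_l$ move to $e^0_l$. By Lemma~\ref{lem:steer}, $v$ reaches $e^0_{i-1}$ or $e^1_{i-1}$. In the latter case $e^1_{i-1}$ has hypothesis 0, so by (b) it points to $f_i$, which points to $a_i$. \qed
\end{proof}

A lock is \emph{blank} if no edge of $D$ starts or ends in it. A lock for $\alpha$ with lowest priority $p$ is \emph{guarded} if $\jl(z)<p$ and, in addition, $H(e)=\alpha$ or $\jl(e)<p$. Thus no node of a guarded lock reaches $z$, and no node of it with hypothesis $\opp$ reaches $e$. Parts (b)--(d) of the lemma give:
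\begin{description}
\item[(G)] $B_i$ is guarded if $i-1$ is live and $H(a_j)=0$ for some $j<i$. If $i$ is live, then $A_i$ is guarded whenever $\jl(z^1_i)\le\pr(b_i)$, and in particular whenever $H(a_i)=0$ and $H(b_i)=1$.
\end{description}

\subsection{Runs of the counter}

Fix a run. An \emph{address} of \emph{height} $i$ is a binary word $\sigma=\sigma_k\cdots\sigma_{i+1}$. Its \emph{epoch} $I_\sigma$ is the first maximal interval of times at which $H(a_j)=\sigma_j$ and $H(b_j)=1-\sigma_j$ for all $j>i$; it is empty if there is no such time. We write $\tau_\sigma$ for its start. Epochs of the same height are disjoint. During $I_\sigma$, the index $i$ is live and no output of a higher digit flips.

\begin{definition}
Let $\sigma$ have height $i$.
\begin{itemize}
\item A lock of digit $i$ is \emph{picked} in $I_\sigma$ if it is blank at $\tau_\sigma$ and, for some $t\in I_\sigma$, it is guarded during $[\tau_\sigma,t]$ and its output is justified at time $t+1$.
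\item $\sigma$ is \emph{honest} if no lock is picked in $I_\sigma$. Addresses of height 0 are honest.
\item $\sigma$ is \emph{full} if $I_\sigma$ is nonempty, all locks of digits at most $i$ are blank at $\tau_\sigma$, and at some time in $I_\sigma$ all of $a_1,\dots,a_i$ have hypothesis 1.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:count}
The empty address is full. Let $\sigma$ be full and honest, of height $i\ge1$. Then $\sigma0$ is full and $I_{\sigma0}\subseteq I_\sigma$. If $\sigma0$ is also honest, then $\sigma1$ is full and $I_{\sigma1}\subseteq I_\sigma$.
\end{lemma}
\begin{proof}
Odd steers every $a_j$ to $e^1_k$ and so wins it. This gives the first claim. Put $\tau=\tau_\sigma$. Let $t_0\le t_1$ be the first times from $\tau$ on at which all of $a_1,\dots,a_{i-1}$, respectively all of $a_1,\dots,a_i$, have hypothesis 1. Both lie in $I_\sigma$.

\emph{The first half.} Let $\tau\le t<t_0$, and suppose that $a_i$ and $b_i$ are unjustified during $[\tau,t]$. By (G) both locks of digit $i$ are guarded during $[\tau,t]$. As $\sigma$ is honest, $a_i$ and $b_i$ are unjustified at $t+1$ as well. By induction they are unjustified during $[\tau,t_0]$. So $I_{\sigma0}$ starts at $\tau$ and contains $t_0$, and $\sigma0$ is full.

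\emph{The two flips.} Let $t_a\le t_1$ be the first time after $\tau$ at which $a_i$ is justified. Then $t_a>t_0$, and by Lemma~\ref{lem:static}(c) the step to $t_a$ is a flip. Since $A_i$ is not picked, it is unguarded at some time $t_z\in[\tau,t_a)$. At that time $\jl(z^1_i)>\pr(b_i)$ by (G), and $H(a_i)=0$. Lemma~\ref{lem:static}(d) gives $H(z^1_i)=H(b_i)=0$. So $b_i$ has flipped between $\tau$ and $t_z$.

Just before this flip, $i-1$ was live. The other nodes that $b_i$ reaches just after the flip were not changed by it, so by Lemma~\ref{lem:static}(c) they do not include $z^0_i$. By (L2) and Lemma~\ref{lem:steer} they include $e^0_i$, and all paths from $b_i$ to unjustified nodes pass through $e^0_i$. With Lemma~\ref{lem:static}(a) we obtain that at some time in $[\tau,t_a)$
\begin{equation}\label{eq:star}
H(b_i)=H(e^0_i)=0\quad\text{and}\quad\jl(b_i)=\jl(e^0_i)>\pr(a_i).
\end{equation}
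From then on, by (F2) and Lemma~\ref{lem:static}(a), only the flip of an output of a higher digit can reset $b_i$. The same holds for $a_i$ from $t_a$ on. Hence $I_{\sigma1}$ starts at $t_a$ and lasts until the end of $I_\sigma$. In particular it contains $t_1$.

\emph{The reset.} It remains to show, for $i\ge2$ and $\sigma0$ honest, that the locks of the digits below $i$ are blank at $t_a$. Apply (\ref{eq:star}) to $\sigma0$. At some time in $[\tau,t_0]$, the node $e^0_{i-1}$ has hypothesis 0 and level at least 2. At that time $H(b_i)=1$, so it points to $g_i$, which points to $a_i$ and $e^0_i$. The unjustified nodes that it reaches are $a_i$ and outputs of higher digits, so it is not reset before $t_a$. Nor can it switch to $g'_i$: that node has level 0 when unjustified, and points to $e^0_{i-1}$ when justified for Even. So $e^0_{i-1}$ reaches $a_i$ at time $t_a-1$.

Likewise, by (F2) and Lemma~\ref{lem:static}(a), the node $z^1_i$ keeps hypothesis 0 and a level above $\pr(b_i)$ from $t_z$ to $t_a-1$. By Lemma~\ref{lem:static}(d), every node of a lower digit's lock reaches $a_i$ at time $t_a-1$. The flip of $a_i$ resets these nodes and all nodes that point to them. \qed
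\end{proof}

A run with $N$ full addresses of height 0 has at least $N-1$ steps. In particular, a run in which all addresses are honest has at least $2^k-1$ steps. The next lemma shows that occasional luck does not help much.

\begin{lemma}\label{lem:coins}
Let $k$ be even. Give every address two groups of seven fair coins, all coins independent. Suppose that a random run is defined on the same probability space, and that an address is honest unless one of its groups shows only heads. Then the run has at least $\frac16(7/4)^{k/2}-1$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
Put $l=k/2$, and consider the binary tree of words made of at most $l$ blocks $01$ and $11$. An inner vertex $\sigma$ \emph{survives} if none of the ten groups of $\sigma,\sigma0,\sigma1,\sigma00,\sigma10$ shows only heads. These events use disjoint coins and have the same probability $p\ge1-10/128>7/8$. If $\sigma$ is full and survives, then $\sigma01$ and $\sigma11$ are full by Lemma~\ref{lem:count}.

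Let $N$ count the leaves all of whose proper ancestors survive. These leaves are full, and $\mathbb E N=(2p)^l$. Exactly $2^{2l-j}$ ordered pairs of distinct leaves have $j$ common ancestors, and each such pair is counted with probability $p^{2l-j}$. As $2p\ge7/4$,
\[
\frac{\mathbb E N^2}{(\mathbb E N)^2}=(2p)^{-l}+\sum_{j=1}^{l}(2p)^{-j}\le\frac43 .
\]
By the Paley--Zygmund inequality, $N\ge\mathbb E N/6$ with probability at least $(5/6)^2\cdot3/4>1/2$. \qed
\end{proof}

\section{Three lower bounds}\label{sec:lower}

\subsection{Parallel locks: order and lookahead}

A \emph{delay} of length $r$ to a set of nodes is a path $w_r\to\dots\to w_1$ with strictly decreasing priorities, where $w_1$ has an edge to each node of the set. Its \emph{head} is $w_r$. If the head is justified for a player, then so are all $r$ nodes.

\begin{definition}[Parallel lock]
The lock $P(m,r)$ for $\alpha$ with \emph{key} $\kappa\in\{0,1\}^m$ has the following $3m+3r+1$ nodes, in groups of increasing priority.
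\begin{enumerate}
\item \emph{Choices} $c_1,\dots,c_m$, where $c_j$ has successors $y_j^0$ and $y_j^1$.
\item Three delays of length $r$: $W$ to the choices, $X$ to $e$, and $Z$ to $z$. The head of $W$ has default $\opp$, and the other two heads have default $\alpha$.
\item \emph{Baits} $y_j^0,y_j^1$, all of one priority with default $\alpha$. Each has an edge to the head of $W$. The \emph{true} bait $y_j^{\kappa_j}$ has a second edge to the head of $X$. The other, \emph{false} bait has a second edge to the head of $Z$.
\item The output, with an edge to the head of $W$.
\end{enumerate}
Player $\alpha$ owns the choices and $\opp$ owns the other nodes.
\end{definition}

Every cycle in the lock is won by $\alpha$. Selecting true baits gives (L1), and (L2) for $\alpha$. Leaving at the first bait gives (L2) for $\opp$.

\begin{lemma}\label{lem:parallel}
A parallel lock in a counter has the following properties.
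\begin{enumerate}
\item[(a)] If it is guarded, none of its nodes is justified for $\opp$.
\item[(b)] If it is guarded and some choice is unjustified, then all baits are unjustified. Moreover, for $h<r$ the $h$-view does not depend on the key of the lock.
\item[(c)] If it is picked in $I_\sigma$, then the first step at each choice in $I_\sigma$ selects the true bait, and the lock is guarded from $\tau_\sigma$ up to that step.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From a node justified for $\opp$ follow $D$, taking the true bait at each choice. Every edge inside the lock leads to a lower priority or to a bait, and a bait with hypothesis $\opp$ is justified. So the path does not end inside the lock. It cannot reach $e$ or $z$, as the lock is guarded. Hence it is infinite and won by $\alpha$, contrary to safety.

(b) By (a), a justified bait or node of $W$ would reach all choices, and they would all be justified. So the baits and the nodes of $W$ are unjustified. Also, no node of $X$ or $Z$ is justified for $\opp$. A step justifies one node. Hence after fewer than $r$ steps the head of $W$ is still unjustified, with hypothesis $\opp$, and the other two heads have hypothesis $\alpha$. The only winning direct justification of a bait is then its edge to the head of $W$, and it is not executable. So the edges that depend on the key occur nowhere in the $h$-view.

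(c) Take the least $t$ as in the definition of picking. At time $t$ the head of $W$ has at least the level of the output. By (a) it is justified for $\alpha$, so every choice points to a justified bait. False baits are unjustified during $[\tau_\sigma,t]$, since otherwise they would reach $z$. So at time $t$ every choice points to its true bait.

Suppose that a choice pointed to its false bait earlier in this interval. It would never be reset in the interval, as this bait does not flip by (a). Nor could it switch: the true bait has the same level when unjustified, and reaches the choice when justified. This is a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:order}
For every even $k$ there is a parity game with $57k+2$ nodes and $O(k)$ edges on which
\begin{itemize}
\item every list-ordered rule takes at least $2^k-1$ steps, and
\item every impartial rule takes at least $\frac16(7/4)^{k/2}-1$ steps with probability at least $1/2$.
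\end{itemize}
\end{theorem}
\begin{proof}
Take the counter with locks $P(7,1)$, and list each false bait before the true one. Let $\sigma$ have height $i\ge1$. Consider the first step in $I_\sigma$ at a choice of digit $i$ whose lock was blank at $\tau_\sigma$ and has been guarded since. By Lemma~\ref{lem:parallel}(b) both baits are unjustified, so the choice has exactly two executable steps, and they are tied.

A list-ordered rule selects the false bait. By Lemma~\ref{lem:parallel}(c) all addresses are honest.

For an impartial rule, assign the fourteen coins of $\sigma$ to the fourteen choices of digit $i$. Generate each step by first drawing its node. In the situation above, let the coin of that choice decide, with heads for the true bait. No coin is used twice, so the run has the correct distribution. By Lemma~\ref{lem:parallel}(c), Lemma~\ref{lem:coins} applies. \qed
\end{proof}

\begin{theorem}\label{thm:horizon}
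For every $h\ge0$ and every even $k$ there is a parity game with $n=(12h+57)k+2$ nodes and $O(n)$ edges on which every rule of horizon $h$ takes at least $\frac16(7/4)^{k/2}-1$ steps with probability at least $1/2$.
\end{theorem}
\begin{proof}
Take the counter with locks $P(h+7,h+1)$ and arbitrary keys. Suppose that an epoch $I_\sigma$ of height $i\ge1$ starts and that a lock of digit $i$ is blank. Seven of its pairs of baits carry no mark. Exchanging the two baits of such a pair is an isomorphism onto the game in which that key bit is inverted, and it fixes the justification and the marks. The rule only sees fresh random names. So inverting the bit at this moment leaves the distribution of the run unchanged up to isomorphism. We may therefore draw these seven bits anew, uniformly, at the start of each such epoch.

We postpone each draw until its choice receives a step, the lock ceases to be guarded, or the epoch ends. By Lemma~\ref{lem:parallel}(b), the view does not depend on the bit before then. If the choice receives a step first, it selects one bait, and a coin of $\sigma$ reserved for this pair decides the bit: heads makes the selected bait true. By Lemma~\ref{lem:parallel}(c), the lock is picked only if all seven coins show heads. So Lemma~\ref{lem:coins} applies. \qed
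\end{proof}

\subsection{Serial locks: memory}

A rule that knows the names of nodes could use the choices of one parallel lock to store the key of another. The next lock prevents this. It reveals its key one bit at a time, and has only $O(m)$ possible states while it is guarded.

\begin{definition}[Serial lock]
The lock $S(m)$ for $\alpha$ with key $\kappa\in\{0,1\}^m$ has $8m+2$ nodes. The lowest two are $\hat e$ and $\hat z$, with default $\alpha$ and a single edge to $e$ and $z$ respectively. They are followed, in order of priority, by \emph{stages} $1,\dots,m$. Stage $j$ is as follows, with priorities increasing from row to row and with $\ell\in\{0,1\}$.
\[
\begin{array}{l@{\quad}c@{\quad}c@{\quad}l}
\text{node}&\text{owner}&\text{default}&\text{successors}\\\hline
\text{gates }u_j^\ell&\opp&\opp&y_j^\ell,\text{ and }x_{j-1}\text{ if }j>1\\
\text{choice }c_j&\alpha&\opp&u_j^0,\ u_j^1\\
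d_j&\alpha&\alpha&\hat z,\ v_j\\
\text{baits }y_j^\ell&\opp&\alpha&c_j,\ \hat e\ \text{ if }\ell=\kappa_j;\quad c_j,\ d_j\ \text{ otherwise}\\
v_j&\opp&\opp&c_j\\
x_j&\opp&\opp&u_j^0,\ u_j^1
\end{array}
\]
The gate and the bait with $\ell=\kappa_j$ are \emph{true}, and the others are \emph{false}. The output is $x_m$.
\end{definition}

No edge leads to a higher stage. If $\alpha$ selects true gates and moves from $d_j$ to $v_j$, the only cycles run through a choice, its true gate and its true bait, and $\alpha$ wins them. This gives (L1), and (L2) for $\alpha$. If $\opp$ moves from gates to baits and from baits to $\hat e$ or $d_j$, the only cycles run through some $v_j$, and $\opp$ wins them. This gives (L2) for $\opp$.

Stage $j$ is \emph{passed} if all its nodes are justified for $\alpha$, the choice points to the true gate, and $d_j$ points to $v_j$. The lock is \emph{regular} if, for some $1\le j\le m$, all stages below $j$ are passed and no stage above $j$ has a justified node.

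\begin{lemma}\label{lem:serial}
A serial lock in a counter has the following properties.
\begin{enumerate}
\item[(a)] If $x_j$ is justified for $\alpha$ and does not reach $z$, then stages $1,\dots,j$ are passed.
\item[(b)] If it is guarded, then it is regular and none of its nodes is justified for $\opp$.
\item[(c)] If it is guarded and $c_j$ is unjustified, the picture does not depend on $\kappa_j$.
\item[(d)] If it is picked in $I_\sigma$, then the first step at each choice in $I_\sigma$ selects the true gate, and the lock is guarded from $\tau_\sigma$ up to that step.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All nodes of stage $j$ that $x_j$ reaches are justified. They include both gates, both baits, $c_j$ and $d_j$. As $z$ is not reached, $d_j$ points to $v_j$. If $c_j$ pointed to the false gate, $D$ would have a cycle through $v_j$, won by $\opp$. So stage $j$ is passed. If $j>1$, the gates point to $x_{j-1}$, and we continue by induction.

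(b) The proof of Lemma~\ref{lem:parallel}(a) applies, with the path taking the true gate at $c_j$ and $\hat z$ at $d_j$. So every justified node is justified for $\alpha$. A justified $d_j$ does not reach $z$, so it points to $v_j$. Then $v_j$ has hypothesis $\alpha$ and is justified as well. It follows that every justified node of a stage $j>1$ reaches a justified gate of that stage, and hence $x_{j-1}$ is justified. Now apply (a), with $j$ the highest stage that has a justified node.

(c) We have $H(c_j)=\opp$, and $H(\hat e)=H(d_j)=\alpha$ by (b). So the only winning direct justification of either bait is its edge to $c_j$. The edges that depend on $\kappa_j$ are not in the picture.

(d) Take the least $t$ as in the definition of picking. By (b), the next step justifies $x_m$ for $\alpha$, and $x_m$ does not reach $z$. By (a), all choices point to true gates at time $t$.

Suppose that $c_j$ points to its false gate at some time in $[\tau_\sigma,t]$. The false bait is then unjustified, as otherwise $D$ has a cycle through $v_j$. By (a) and Lemma~\ref{lem:static}(a), the other unjustified nodes that $c_j$ reaches are outputs of higher digits. None of these nodes flips in the interval, so $c_j$ is not reset. Nor can it switch. The true gate has a lower level than $c_j$ when it is unjustified. When it is justified, it has the same level as the false gate if its bait is unjustified, and it reaches $c_j$ otherwise. So $c_j$ points to the false gate at time $t$, a contradiction. \qed
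\end{proof}

Order the addresses lexicographically, with every word before its extensions.

\begin{lemma}\label{lem:regular}
Consider a run on a counter with serial locks. If $\sigma$ has height $i\ge1$ and all earlier addresses are honest, then $\sigma$ is full and all locks are regular at $\tau_\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, $\sigma$ and its prefixes are full and their epochs are nested. At $\tau_\sigma$ the locks of digits at most $i$ are blank, so they are regular and $H(a_i)=0$. Let $j>i$. By (G), $B_j$ is guarded, and so is $A_j$ if $\sigma_j=0$. These locks are regular by Lemma~\ref{lem:serial}(b).

Let $\sigma_j=1$, and let $\rho$ be the prefix of height $j$. As in the proof of Lemma~\ref{lem:count}, the node $a_j$ flips in $I_\rho$, at the latest in the step to $\tau_\sigma$, and stays justified for the rest of $I_\rho$. Just before the flip $H(a_j)=0$. By Lemma~\ref{lem:static}(d), $z^1_j$ does not then have both hypothesis 1 and a level above $\pr(b_j)$. So just after the flip $a_j$ does not reach $z^1_j$, and all stages of $A_j$ are passed.

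They remain passed during $I_\rho$. Indeed, while they are passed, $a_j$ reaches all their nodes, so none of these is reset. All these nodes have level $\jl(e^1_j)>\pr(a_j)$. The only step that could change one of them moves some $d_l$ to $\hat z$. It requires $H(z^1_j)=1$ and $\jl(z^1_j)>\jl(e^1_j)$. But then $z^1_j$ reaches $a_j$ by Lemma~\ref{lem:static}(d), and so it reaches $e^1_j$, contrary to (F1). \qed
\end{proof}

\begin{theorem}\label{thm:memory}
There is a constant $c>0$ with the following property. Let $n\ge2$, $s\ge0$ and $k=\lfloor cn/(s+\sqrt{n\log n})\rfloor$. For every rule with memory $s$ there is a parity game with at most $n$ nodes and $O(n)$ edges on which the rule takes at least $2^k-1$ steps with probability at least $1/2$.
\end{theorem}
\begin{proof}
Assume $k\ge1$, and take the counter with locks $S(m)$, where $m=s+\lceil32k\log(n+2)\rceil$. It has $(16m+11)k+2$ nodes, which is at most $n$ if $c$ is small enough. Let $K$ denote the keys of all its locks.

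A node has at most $n+2$ states: it is unjustified, justified for its owner by one edge, or justified for the other player. Suppose that all locks are regular. The \emph{description} of the justification lists the states of the auxiliary nodes and, for each lock, the index $j$ from the definition of regularity and the states of $\hat e$, $\hat z$ and the nodes of stage $j$. There are at most $(n+2)^{31k}$ descriptions. Together with $K$, a description determines the justification, and the key of a blank lock is not needed for this.

Let $\delta$ be a triple of a lock $L$, a description and a memory content. Start the rule from $\delta$ in the game with keys $K$. Let $q(K,\delta)$ be the probability that every choice of $L$ receives a step, that the first step at each choice selects the true gate, and that $L$ stays guarded up to the last of these steps. Put $q(K,\delta)=0$ unless the justification is safe and $L$ is blank in it. For uniformly random $K$, Lemma~\ref{lem:serial}(c) lets us postpone drawing each key bit of $L$ until the first step at its choice. Hence $\mathbb E_K\,q(K,\delta)\le2^{-m}$.

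Suppose that some address is not honest. Let $\sigma$ be the first one and let $L$ be a lock picked in $I_\sigma$. By Lemma~\ref{lem:regular}, $L$ and the state at $\tau_\sigma$ give a triple $\delta$, and $\delta$ determines $\sigma$. The time $\tau_\sigma$ is a stopping time, and the rest of the run depends on the past only through the justification and the memory. By Lemma~\ref{lem:serial}(d), each $\delta$ arises in this way with probability at most $q(K,\delta)$. Averaged over $K$, the probability that some address is not honest is therefore at most
\[
2k\cdot(n+2)^{31k}\cdot2^{s}\cdot2^{-m}\le\tfrac12 .
\]
Fix keys $K$ that do not exceed this average, and apply Lemma~\ref{lem:count}. \qed
\end{proof}

\section{Rules that nearly match the bounds}\label{sec:upper}

The rules below adapt an idea of Jurdzi\'nski, Paterson and Zwick~\cite{jpz}: remove small winning regions first, so that every repeated recursive call works on a much smaller game.

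A safe justification is \emph{$p$-clean} if all its justified nodes have level at least $p$. A \emph{$p$-sequence} is a nonempty sequence of steps from one $p$-clean justification to another, in which every step is at an unjustified node of priority below $p$ and resets nothing.

\begin{lemma}\label{lem:replay}
Let $J$ be $p$-clean. Let $J'$ be safe and agree with $J$ except on a set $S$ of nodes of priority below $p$, which are unjustified in $J$ and justified in $J'$. Then $J'$ can be reached from $J$ by one step at each node of $S$, without resets.
\end{lemma}
\begin{proof}
We use induction on $|S|$. No node that is justified in $J$ points into $S$. In the graph of $J'$ restricted to $S$, take a strongly connected component $C$ without incoming edges, and a node $v$ of highest priority in $C$. Only nodes of $C$ reach $v$. If $C$ contains a cycle, then $v$ has the highest priority on some cycle, so its hypothesis in $J'$ is its default. Otherwise no node points to $v$.

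Remove the edges of $v$ and give it its default. In both cases the result $J''$ is safe, since all nodes that reach $v$ have priority at most $\pr(v)$. In $J''$ the removed edges win $v$ and have level at least $\pr(v)$. So one step without resets leads from $J''$ to $J'$. \qed
\end{proof}

Taking for $J$ the justification without edges and for $J'$ a solution shows that every game has a run of $n$ steps.

Fix $h\ge1$. The procedure $\Round(q)$ starts from a $q$-clean justification and justifies all nodes of priority below $q$.
\begin{enumerate}
\item \emph{Opening.} For $p=q,q-1,\dots,1$: while this opening has made fewer than $h$ steps and a $p$-sequence of at most $h$ steps exists, execute one.
\item \emph{Ascent.} For $p=0,1,\dots,q-1$: while some node of priority $p$ can flip, flip it and call $\Round(p)$. Then justify the remaining unjustified nodes of priority $p$.
\end{enumerate}

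\begin{lemma}\label{lem:round}
If $N$ nodes of priority below $q$ are unjustified, $\Round(q)$ justifies them all in at most $6N(3h)^{N/h}$ steps.
\end{lemma}
\begin{proof}
Let $R$ be the set of these nodes. All steps are at unjustified nodes of priority below $q$. So the nodes that are justified at the start never change, and all steps are in $R$.

When the ascent treats $p$, all nodes of lower priority are justified, so the justification is $p$-clean. While flips at $p$ are made, every justified node of priority $p$ has a level above $p$: it was justified at the start, in the opening, or by a flip, and a flipped node reaches no unjustified node of its own priority. Hence a flip at $p$ resets only nodes of lower priority, and it leaves a $p$-clean justification. When no flip is left, each remaining node of priority $p$ has an executable step that does not change $H$. By induction on $q$, the procedure is correct.

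Consider a call $\Round(p)$ that the ascent makes after flipping $v$, and let $R'\subseteq R$ be its set of unjustified nodes of priority below $p$. We claim that at least $h$ nodes of $R$ are then justified, so that $|R'|\le N-h$. Let $J_1$ be the justification with which the opening left the value $p+1$. It is $(p+1)$-clean, and all later steps were at priorities at most $p$. So its justified nodes are unchanged, and the claim holds if the opening had made $h$ steps by then.

Otherwise $J_1$ has no $(p+1)$-sequence of at most $h$ steps. Let $S$ consist of the nodes that $v$ reaches and that are justified now but not in $J_1$. They have priorities at most $p$ and levels above $p$. Adding their edges and hypotheses to $J_1$ gives a $(p+1)$-clean justification. By Lemma~\ref{lem:replay} there is a $(p+1)$-sequence of $|S|$ steps from $J_1$. So $|S|>h$, which proves the claim.

If $v$ is the $j$-th node from the end that this ascent flips, then also $|R'|\le N-j$. Indeed, those $j$ nodes are distinct, lie in $R$, and have priority at least $p$. Apart from recursive calls, the opening and the ascent each make at most $N$ steps. So the largest number $T(N)$ of steps for at most $N$ nodes satisfies
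\[
T(N)\le2N+\sum_{j\ge1}T\bigl(N-\max(h,j)\bigr),
\]
where $T$ vanishes on nonpositive arguments. For $\lambda=(3h)^{1/h}\ge1+1/h$ we have $\sum_{j\ge1}\lambda^{-\max(h,j)}\le2h\lambda^{-h}=2/3$. Induction gives $T(N)\le6N\lambda^N$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $h\ge1$. Some rule of horizon $h$ solves every parity game with $n$ nodes in at most $6n(3h)^{n/h}$ steps. Some rule with memory $O(h\log n)$ does so in at most $7n^2(3h)^{n/h}$ steps.
\end{theorem}
\begin{proof}
Both rules run $\Round(q)$ for a $q$ above all priorities. The first finds the $p$-sequences in its view. It stores only numbers and needs no marks. To execute a sequence under changing names, it records the remaining length and takes any step that can be completed in that length.

The second rule omits the outermost opening, so it takes at most $n+nT(n)$ steps. Outside openings it needs no memory: it takes an unjustified node of least priority, preferring one that can flip. It computes each opening just before the flip that precedes it. An opening has fewer than $2h$ steps and fits in $O(h\log n)$ bits.

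The picture suffices for this computation. Let $v$, of priority $p$ and hypothesis $\alpha$, be about to flip. The opening touches only nodes that now reach $v$, and these have hypothesis $\alpha$. The picture shows all their edges, except edges from nodes owned by $\alpha$ to nodes of hypothesis $\opp$. The targets of the missing edges have level at least $p$ and do not change during the flip or the opening. So a missing edge never wins a node for $\alpha$. It also has no influence on whether the step for $\opp$, which takes all edges, is executable, or on whether a justification is $p'$-clean for some $p'\le p$. \qed
\end{proof}

These bounds count steps, not the time spent on selecting them. Together with Theorems~\ref{thm:horizon} and~\ref{thm:memory} they give the following.

\begin{corollary}
Rules of horizon $h(n)$ can solve all games with at most $n$ nodes in quasi-polynomially many expected steps if and only if $h(n)\ge n/(\log n)^{O(1)}$. The same holds for rules with memory $s(n)$.
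\end{corollary}

\subsubsection{Discussion}
The closest earlier construction is van Dijk's Two Counters game~\cite{twocounters}. Two of our ideas come from it: a player is distracted by a node that only the opponent can refute, and the counters of the two players advance in turn. That paper gives an $\Omega(2^{\sqrt n})$-type bound, with experiments and a proof sketch, for Zielonka's algorithm, several forms of priority promotion, and tangle learning. Exponential bounds for Zielonka's algorithm and its refinements are due to Friedmann~\cite{friedmann}, Gazda and Willemse~\cite{gazda}, and Benerecetti, Dell'Erba and Mogavero~\cite{robust}. These arguments follow the control flow of particular algorithms. Lemma~\ref{lem:count} holds for every run, which is what allows arbitrary orders, randomization, lookahead and memory.

Disser, Loho, Maat and Mosis~\cite{disser} classify pivot rules by the information that they use, and we follow this point of view. For strategy improvement they prove a superpolynomial bound for deterministic index-based rules with $o(N/\log N)$ memory states, where $N$ is the input size. Theorem~\ref{thm:memory} concerns a different operation; it allows randomization and $2^s$ memory states for nearly linear $s$. The quasi-polynomial barrier of Czerwi\'nski et al.~\cite{czerwinski} applies to separating automata and does not concern the selection of steps.

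For the questions of~\cite{lbd}, Theorem~\ref{thm:order} shows that no control structure, that of Parys included, yields a quasi-polynomial sequence of \Justify{} steps if it leaves ties to list order or to lot. Theorem~\ref{thm:horizon} shows that selection by justification size, with ties broken by lot, takes $2^{\Omega(n)}$ steps. It still takes $2^{\Omega(n^\varepsilon)}$ steps when the size is maximized over $n^{1-\varepsilon}$ steps.

Our lower bounds do not cover operations that can withdraw a selection in other ways, such as the larger resets and the tangle steps mentioned in~\cite{lbd}. Nor do they cover rules that break ties by a history kept at every node. By Theorem~\ref{thm:upper}, no superpolynomial bound holds for all rules with $O(n\log n)$ bits of memory.

\section{Conclusion}\label{sec:conclusion}

We studied how far the selection of \Justify{} steps can speed up parity game solving. A counter built from locks reduces the question to one about guessing: a run that opens no lock by luck counts to $2^k$. Parallel locks show that the order of the nodes cannot prevent this when ties are broken by list or by lot, and they bound the value of lookahead for rules that ignore names. Serial locks bound the value of memory for rules that see only the picture. One recursive procedure nearly attains the bound for lookahead, and the bound for memory when $s\ge\sqrt{n\log n}$.

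Several questions remain open: (i) closing the logarithmic gaps in the exponents; (ii) deciding whether rules with names and no memory need $2^{\Omega(n)}$ steps, or can profit from storing data in the justification; (iii) extending the bounds to larger resets and to tangle steps; and (iv) finding a rule that keeps a short history at each node, is cheap to evaluate, and takes quasi-polynomially many steps.

\end{document}
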